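# Adaptive Estimation for Independent Component Analysis in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-dimensional independent component model involves $k$ unspecified densities. For fixed $k$, its efficiency theory is well understood. Chen and Bickel (2006) reach the semiparametric bound by estimating these densities, while Ilmonen and Paindaveine (2011) and Hallin and Mehta (2015) reach it, at chosen densities, by means of ranks. That theory does not apply when $k$ is proportional to the sample size $n$, since the components themselves can then no longer be recovered consistently. In this paper, $k/n$ tends to any limit below a positive constant, and the $k$ densities are smooth, unknown, possibly asymmetric and possibly all different. We determine, component by component, the smallest error achievable by an affine-equivariant estimator that is told the densities. We then construct a multistep estimator with data-driven scores that attains this error without knowing them. The $k$ nuisance densities therefore cost nothing, even though their number is of the order of the sample size. Finally, we show that the rank-based estimating equations which are efficient for fixed $k$ cease to be so.

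## 1 Introduction

### 1.1 Independent Component Analysis (ICA) with many components

In ICA, one observes linear mixtures of $k$ independent components and seeks to undo the mixing. The parameter is a $k\times k$ matrix, and the nuisance consists of $k$ densities. For fixed $k$, the efficient score is known (Amari and Cardoso 1997), and Chen and Bickel (2006) showed how to estimate it. Rank-based methods avoid density estimation and are efficient at selected densities. They are due to Ilmonen and Paindaveine (2011) for symmetric components, and to Hallin and Mehta (2015) in general.

Hallin and Mehta stress that, at a given $n$ and $k$, the presence of $k$ unknown densities is what makes the problem hard. They recommend two devices, fitting the scores to the residuals and iterating the one-step correction, and they observe numerically that the iterates forget the preliminary estimator. Their asymptotics, however, keep $k$ fixed. This leaves two questions. What is the efficiency bound when $k$ is comparable to $n$? And how much is then lost by not knowing the densities?

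The second question is not a routine one. When $k/n\to\kappa>0$, each residual remains contaminated by the other components. Densities fitted to the residuals are thus fitted to the wrong target, and the contamination has to be told apart from a Gaussian factor in the component itself.

We answer both questions. Proposition 2.2 gives a lower bound on the error for each component, valid even if the densities are known. Proposition 3.3, the main result, shows that one estimator attains it without that knowledge, uniformly over a nonparametric class. The bound is exact at each $\kappa$ considered, and it reduces to the classical one as $\kappa\to0$.

The closest work on ICA is that of Auddy and Yuan (2023), who obtain minimax rates in growing dimension, without exact constants. Exact efficiency calculations in proportional dimension go back, for regression, to Bean et al. (2013), whose optimal score reappears below. Factorization problems of extensive rank, with a known common prior, have been studied mainly by non-rigorous methods (Maillard et al. 2022; Barbier et al. 2024). He et al. (2026) alternate entrywise and spectral denoisers in a matrix denoising problem, and state the resulting asymptotics as a conjecture.

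Several ideas are borrowed. The coupling of two denoising problems follows expectation-consistent inference and orthogonal message passing (Opper and Winther 2005; Ma and Ping 2017). Our matrix denoiser is related to that of Troiani et al. (2022). The graph expansions are a matrix counterpart of those of Jones and Pesenti (2024); see also Gorini et al. (2026). Lemma A.5 is in the spirit of Celentano et al. (2020).

The results have limitations. We require $\kappa$ to be below a constant, which we do not evaluate. The location is taken to be known, and the lower bound concerns equivariant estimators. Our preliminary estimator uses an exhaustive search; the low-degree bounds of Auddy and Yuan suggest that no fast substitute exists in general.

### 1.2 Notation, identifiability, and main assumptions

The observations are the columns of the $k\times n$ matrix
$$X=\Lambda Z,$$
where $\Lambda$ is an unknown invertible matrix. The entries of $Z$ are independent, and those of its $p$th row $Z_p$ have density $g_p$. Fix $L,\gamma>0$. We assume that every $g_p$ belongs to the class $\mathcal F$ of densities $g$ such that

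- **(A1)** $g$ is positive, has mean 0 and variance 1, and $\int|z|^5g\le L$;
- **(A2)** the score $\varphi_g=-g'/g$ has a derivative that is bounded by $L$ and $L$-Lipschitz;
- **(A3)** the Fisher information $I_g=\int\varphi_g^2g=\int\varphi_g'g$ is at least $1+\gamma$.

Since $I_g=1$ only for the Gaussian density, (A3) ensures identifiability up to permutation and scale. No symmetry or log-concavity is assumed. By the Arzelà–Ascoli theorem, $\mathcal F$ is compact for locally uniform convergence of $(g,\varphi_g,\varphi_g')$. Let $d$ be a bounded metric for this topology, which on $\mathcal F$ coincides with that of weak convergence.

Throughout, $\kappa_n:=k/n\to\kappa\in(0,\kappa_0)$. The constant $\kappa_0$, like the generic constants $c,C>0$, depends on $(L,\gamma)$ only. The densities may change arbitrarily with $n$, so all limits are uniform over $\mathcal F^k$. Limits of random quantities are in probability.

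For row vectors in $\mathbb R^n$, write $\langle a,b\rangle=n^{-1}\sum_ia_ib_i$, $\|a\|^2=\langle a,a\rangle$ and $\bar a=n^{-1}\sum_ia_i$. Put $\operatorname{avg}_p=k^{-1}\sum_p$ and $|A|^2=\operatorname{avg}_p\|A_p\|^2$. The entrywise product is denoted by $\circ$, and the Frobenius norm by $\|\cdot\|_F$.

Let $x_j(A)$ be the singular values of $A/\sqrt n$. For odd $f$, the matrix $f[A]$ is obtained by replacing each $x_j(A)$ with $f(x_j(A))$, whereas $f(A)$ is computed entrywise. Recall that $|f[A]-f[B]|\le\operatorname{Lip}(f)|A-B|$.

## 2 Group invariance and the efficiency bound

### 2.1 Equivariant estimators

The model is invariant under $X\mapsto BX$ for invertible $B$. A maximal invariant is the $n\times n$ orthogonal projection $P$ onto the row space of $X$, which is also that of $Z$. Write $P^\perp=\mathrm{Id}-P$.

We identify an estimated demixing matrix $W$ with its residuals $Y=WX$. It is *equivariant* if $Y$ is a function of $P$, up to the order and scale of its rows. Its error on component $p$ is
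$$\ell_p(Y)=\min_{q\le k,\ t\in\mathbb R}\|Z_p-tY_q\|^2 .$$
For fixed $k$, this is to first order the sum of the squared off-diagonal entries in row $p$ of the normalized matrix $W\Lambda$. The classical semiparametric bound for that quantity is
$$m_p^{\rm cl}=\frac1n\sum_{q\ne p}\frac{I_{g_q}}{I_{g_p}I_{g_q}-1}.$$

### 2.2 Two denoising problems

The first problem is scalar. Let $z\sim g$ and $u=z+\tau N$, with $N$ standard normal and independent of $z$. Define
$$e_{g,\tau}(u)=\mathrm E[z\mid u],\qquad m_g(\tau)=\mathrm E\big(z-e_{g,\tau}(u)\big)^2,$$
$$J_g(\tau)=\frac1{m_g(\tau)}-\frac1{\tau^2},\qquad \varphi_{g,\tau}(y)=\frac{e_{g,\tau}^{-1}(y)-y}{\tau^2}.$$
The last two quantities will replace the Fisher information and the score.

**Lemma 2.1.** *There is $\tau_0>0$ such that, for $g\in\mathcal F$ and $0<\tau\le\tau_0$, these quantities are well defined and continuous in $(g,\tau)$, and*
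$$|\varphi_{g,\tau}'|\le L,\qquad 1+\gamma/2\le J_g(\tau)\le L,\qquad \sup|\varphi_{g,\tau}'-\varphi_g'|+|J_g(\tau)-I_g|\le C\tau .$$
*Moreover, $m_g$ is strictly increasing, and $J_g(\tau)$ is a $C$-Lipschitz function of $m_g(\tau)$.*

The second problem does not involve the densities. Let $Z^\circ$ and $\Xi$ be independent $k\times n$ standard Gaussian matrices, and let $P^\circ$ be the projection onto the row space of $Z^\circ$. For $s\in(0,\infty)^k$, put $S=\operatorname{diag}(s)$, $V^\circ=Z^\circ+S^{-1/2}\Xi$, and
$$\mu_p(s)=\mathrm E\big\|Z_p^\circ-\mathrm E[Z_p^\circ\mid P^\circ,V^\circ]\big\|^2 .$$

### 2.3 The bound

The bound is obtained by requiring the two problems to have the same errors:
$$m_p=m_{g_p}(\tau_p)=\mu_p(s),\qquad 1+s_p=J_{g_p}(\tau_p),\qquad p=1,\dots,k. \tag{1}$$

**Proposition 2.1.** *For large $n$, system (1) has exactly one solution with all $\tau_p\in(0,\tau_0]$. It satisfies $c\kappa\le m_p\le\tau_p^2\le C\kappa$ and*
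$$\max_p|m_p-m_p^{\rm cl}|\le C\kappa^{3/2}.$$
*If $\operatorname{avg}_pd(\hat g_p,g_p)\to0$, then the solution for $\hat g$ satisfies $\operatorname{avg}_p|\hat\tau_p-\tau_p|\to0$.*

**Proposition 2.2 (efficiency bound).** *Every sequence of equivariant estimators $Y$, even one that depends on $g_1,\dots,g_k$, satisfies*
$$\operatorname{avg}_p\big(m_p-\ell_p(Y)\big)_+\to0 .$$

Thus the bound cannot be improved on a positive fraction of the components, even at the expense of all the others.

## 3 Adaptive estimation of the demixing matrix

The construction has three stages. Each uses only $P$ and the constants $L,\gamma$. All selections are made measurably, and an undefined step returns an arbitrary value.

### 3.1 A preliminary estimator

For a row vector $a$, let $\hat\chi(a)=n^{-1}\sum_i\exp(\mathrm ia_i)$. Let $\chi_f$ be the characteristic function of $f$. Denote by $\mathcal C_\eta$ the set of unit vectors $a=aP$ for which some $f\in\mathcal F$ satisfies
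$$|\hat\chi(ta+b)-\chi_f(t)\hat\chi(b)|\le\eta$$
whenever $b=bP$, $\langle a,b\rangle=0$ and $|t|,\|b\|\le1/\eta$. Let the rows of $\tilde Y$ be a maximal family in $\mathcal C_\eta$ whose pairwise inner products lie in $[-1/2,1/2]$.

**Proposition 3.1.** *For each small $\rho>0$, one can choose $\eta$ and $\kappa_0$ so that, with probability tending to one, $\tilde Y$ has $k$ rows and, after a signed permutation, $\max_p\|\tilde Y_p-Z_p\|\le\rho$.*

We fix a small $\rho=\rho(L,\gamma)$. Any equivariant preliminary estimator with this property may be used. Permuting or reflecting rows turns one run of the procedure below into another, so we state the results in the labelling of Proposition 3.1.

### 3.2 Consistent estimation of the component densities

Put $c_\psi(g)=\int(z\psi(z)-\psi'(z))g(z)\,dz$. Only the Gaussian density makes this vanish for all $\psi$ of the form $\pm\sin(t\,\cdot)$ or $\pm\cos(t\,\cdot)$. By compactness, finitely many frequencies $t$ yield a family $\Psi$ and a constant $c_0>0$ with $\max_{\psi\in\Psi}c_\psi(g)\ge4c_0$ on $\mathcal F$.

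For each $p$, select the $\psi\in\Psi$ that maximizes the empirical version of $c_\psi$ computed from $\tilde Y_p$. Starting from $u=\tilde Y_p$, perform $\lceil\log n\rceil$ times the update
$$w=\psi(u)-\overline{\psi(u)}-\overline{\psi'(u)}\,u,\qquad u\leftarrow\frac{wP-\kappa_nw}{\|wP-\kappa_nw\|}. \tag{2}$$
This is a FastICA step (Hyvärinen 1999) with the extra term $-\kappa_nw$. That term makes the contamination in $u$ asymptotically Gaussian and independent of the component. It also moves $u$ out of the row space, by an amount that reveals the variance of the contamination.

Accordingly, set $\hat\sigma=\min(1/2,\|uP^\perp\|/\sqrt{\kappa_n})$. Let $\hat g_p$ minimize, over $f\in\mathcal F$, the bounded-Lipschitz distance between the empirical law of the entries of $u$ and the law of $\sqrt{1-\hat\sigma^2}\,z+\hat\sigma N$, where $z\sim f$.

**Proposition 3.2.** $\operatorname{avg}_pd(\hat g_p,g_p)\to0$.

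The densities can thus be estimated consistently, although the components cannot.

### 3.3 Multistep estimation with data-driven scores

Let $x_*^2=1+\gamma/8$. Put $\lambda(x)=\log x$ for $x\ge x_*$, and $\lambda(x)=\log x_*+(x^2/x_*^2-1)/2$ otherwise. For $B=BP$, let $\mathsf M(B)$ be the mean of the distribution on $\{A:A=AP\}$ with density proportional to
$$\exp\Big(-\tfrac12\|A-B\|_F^2+(n-k)\sum_j\lambda(x_j(A))\Big). \tag{3}$$
The Hessian of minus the exponent lies between $1-x_*^{-2}$ and 2. The distribution is therefore strongly log-concave. Its covariance, which is the Jacobian of $\mathsf M$, is bounded by $C$, so $\mathsf M$ is $C$-Lipschitz.

Solve (1) for $\hat g_1,\dots,\hat g_k$, obtaining $\hat\tau_p$, $\hat m_p$ and $\hat J=\operatorname{diag}(1+\hat s_p)$. Let $\hat\varphi$ apply $\varphi_{\hat g_p,\hat\tau_p}$ to the entries of row $p$. Let $\mathsf N$ project row $p$ onto the ball of radius $2\rho$ about $\tilde Y_p$, and then rescale it to norm $\sqrt{1-\hat m_p}$. Define
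$$\mathsf T(Y)=\mathsf N\Big(\hat J^{-1/2}\,\mathsf M\big(\hat J^{-1/2}(\hat JY-\hat\varphi(Y))P\big)\Big). \tag{4}$$
The estimator $\hat Y$ results from $\lceil\log n\rceil$ iterations of $\mathsf T$, started at $\mathsf N(\tilde Y)$. The corresponding demixing matrix is $\hat YX'(XX')^{-1}$.

**Proposition 3.3 (adaptivity).** *The estimator $\hat Y$ is equivariant, does not depend on $g_1,\dots,g_k$, and satisfies*
$$\operatorname{avg}_p\big|\,\|\hat Y_p-Z_p\|^2-m_p\big|\to0 .$$

### 3.4 Comparison with $R$-estimation

Call an equivariant $Y$ *efficient* if $\operatorname{avg}_p|\ell_p(Y)-m_p|\to0$. Let $Y^\sharp_p$ be the multiple of a row of $Y$ that achieves $\ell_p(Y)$, and let $R_{pi}$ be the ranks within $Y^\sharp_p$. Write $Q_g$ for the quantile function of $g$. Let $A$ and $B$ be the row-centred matrices of the scores
$$\varphi_{g_p}\big(Q_{g_p}(R_{pi}/(n+1))\big)\quad\text{and}\quad Q_{g_p}(R_{pi}/(n+1)),$$
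respectively. The off-diagonal part $T$ of $n^{-1/2}AB'$ is the statistic that the iteration of Hallin and Mehta aims to set to zero, here with correctly specified scores.

**Proposition 3.4.** *If $Y$ is efficient, then (i) $|Y^\sharp-\hat Y|\to0$, and (ii) $k^{-2}\|T\|_F^2$ does not tend to zero.*

By (i), the limit of our iteration does not depend on the preliminary estimator. By (ii), no solution of the classically efficient rank equations attains the bound. We do not quantify that loss.

## A Supplemental material: Proofs

We choose $\rho$ first, then $\eta$, then $\kappa_0$. "Most rows" means all but $o_{\rm P}(k)$ of them.

### A.1 Proofs of Lemma 2.1 and Proposition 2.1

**Proof of Lemma 2.1.** Take $L\tau_0^2\le1/2$. Given $u$, the log-density of $z$ has second derivative at most $-1/(2\tau^2)$, so its third absolute central moment is $O(\tau^3)$. Let $V(u)$ be its variance. Then $e'=V/\tau^2$, and integration by parts gives $\operatorname{Cov}(\varphi_g(z)+z/\tau^2,z\mid u)=1$. Hence
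$$\varphi_{g,\tau}'(e(u))=\frac1{V(u)}-\frac1{\tau^2}=\frac{\operatorname{Cov}(\varphi_g(z),z\mid u)}{V(u)} .$$
By (A2), the right side is bounded by $L$ and equals $\varphi_g'(e(u))+O(\tau)$. Thus $e$ is bi-Lipschitz, and $V=\tau^2-\tau^4\varphi_g'(e(u))+O(\tau^5)$. Since $m=\mathrm EV$, we get $J=I_g+O(\tau)$ and the stated bounds.

The identity $dm/d(\tau^{-2})=-\mathrm EV^2$ (Payaró and Palomar 2009) gives monotonicity. It also gives $dJ/dm=1/\mathrm EV^2-1/(\mathrm EV)^2$, which is $O(1)$ because $\operatorname{Var}V=O(\tau^8)$. Continuity follows by dominated convergence. ∎

We shall use the Blaschke–Petkantschin formula: given $P$, the density of $Z$ on $\{A:A=AP\}$ is proportional to
$$\det(AA')^{(n-k)/2}\prod_{p,i}g_p(A_{pi}). \tag{5}$$

In the Gaussian problem, take $s\in[\gamma/2,L]^k$ and put $J=\mathrm{Id}+S$, $A^\circ=J^{1/2}Z^\circ$ and $B^\circ=J^{-1/2}SV^\circ P^\circ$. By (5), the posterior of $A^\circ$ is (3) with $B=B^\circ$ and with $\log$ in place of $\lambda$. Write $\bar{\mathrm P}$ for (3) itself. We claim that
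$$\text{the means and covariances of these two laws differ by }O(e^{-cn})\text{ in }L^2. \tag{6}$$

Let $x_{**}^2=1+\gamma/4$, and let $\epsilon$ be the posterior probability that $x_{\min}(A^\circ)<x_{**}$. Gaussian singular value bounds give $\mathrm E\epsilon\le e^{-cn}$ for small $\kappa_0$. The two laws are proportional on $\{x_{\min}\ge x_*\}$. Apply the Poincaré inequality for $\bar{\mathrm P}$ to a Lipschitz function of $x_{\min}$ equal to 0 below $x_*$ and to 1 above $x_{**}$. When $\epsilon\le1/2$, this gives
$$\bar{\mathrm P}(x_{\min}\le x_*)\,\bar{\mathrm P}(x_{\min}\ge x_{**})\le C\,\bar{\mathrm P}(x_*<x_{\min}<x_{**})\le2C\epsilon\,\bar{\mathrm P}(x_{\min}\ge x_{**}).$$
The total variation distance is therefore at most $C\epsilon$. Both laws have moments of polynomial size in $n$, so Hölder's inequality yields (6).

**Proof of Proposition 2.1.** The estimator $V_p^\circ P^\circ$ shows that $\mu_p\le\kappa_n/s_p$. If the other rows of $Z^\circ$ are revealed, the projection of $Z_p^\circ$ onto their span is standard Gaussian and independent of $P^\circ$. Hence $\mu_p\ge(k-1)/(n(1+s_p))$.

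Let $\Sigma=(\Sigma_{pq})$ be the posterior covariance of the rows of $Z^\circ$. The vector form of the identity used above is $\partial\mu_p/\partial s_q=-n^{-1}\mathrm E\|\Sigma_{pq}\|_F^2$. Each block column of $\Sigma$ has rank at most $k$, so (6) gives
$$\sum_p|\partial\mu_p/\partial s_q|\le\kappa_n\mathrm E\|\Sigma\|_{\rm op}^2\le C\kappa .$$
By Lemma 2.1, $m\mapsto\mu(s(m))$ is then an $\ell^1$-contraction of a cube $[c\kappa,C\kappa]^k$ that contains every solution. This proves existence and uniqueness. Stability follows because $s_p$ is uniformly continuous in $(g_p,m_p)$.

For the comparison with $m_p^{\rm cl}$, choose orthonormal coordinates in the row space in which the polar factor of $V^\circ P^\circ$ is the identity. Except with exponentially small probability, $A^\circ/\sqrt n=J^{1/2}+O(\sqrt\kappa)$ in operator norm. The Hessian $\mathcal H$ of minus the exponent in (3) is then within $O(\sqrt\kappa)$ of the map
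$$D\mapsto D+J^{-1/2}D'J^{-1/2}.$$
By the Cramér–Rao and Brascamp–Lieb inequalities, the covariance of (3) lies between $(\bar{\mathrm E}\mathcal H)^{-1}$ and $\bar{\mathrm E}\mathcal H^{-1}$. For $p\ne q$, the expected posterior variance of $A^\circ_{pq}$ is thus $J_pJ_q/(J_pJ_q-1)+O(\sqrt\kappa)$. Sum over $q$, divide by $nJ_p$, and use $J_p=I_{g_p}+O(\sqrt\kappa)$. ∎

### A.2 Proof of Proposition 3.1

**Lemma A.1.** *Fix $K$. There is a function $\varepsilon(t)$, tending to 0 as $t\to0$, with the following property. Let $\delta>0$, and let $\chi_1,\dots,\chi_k$ be nonrandom functions bounded by $K$. With probability tending to one, $\max_j|x_j(Z)-1|\le\varepsilon(\kappa)$ and, for all $p$,*
$$\big\|\chi_p(Z_p)P-\mathrm E[\chi_p(Z_{p1})Z_{p1}]\,Z_p\big\|\le\varepsilon(\kappa), \tag{7}$$
$$\big\|(h\circ a)P-\mathrm E[\chi_p(Z_{p1})]\,a\big\|\le\varepsilon(\kappa+\delta)\|a\|+3K|\langle a,Z_p\rangle|. \tag{8}$$
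*Here (8) holds for all $a=aP$ and all $h\in[-K,K]^n$ with $n^{-1}\sum_i|h_i-\chi_p(Z_{pi})|\le\delta$.*

*Proof.* Let $\xi_i$ be the columns of $Z$. By independence, $\mathrm E[\chi_p(Z_{p1})\xi_1\xi_1']$ equals $\mathrm E[\chi_p(Z_{p1})]\,\mathrm{Id}$, except for a term of size at most $2K$ in position $(p,p)$. Since $P=Z'(ZZ')^{-1}Z$, it suffices to prove three approximations in operator norm: that of this matrix by $n^{-1}\sum h_i\xi_i\xi_i'$, and those of $n^{-1}\sum\xi_i\xi_i'$ and $n^{-1}\sum\chi_p(Z_{pi})\xi_i$ by their means.

Truncate the entries of $\xi_i$ at a constant level $M$ and recentre them. The remainder $R$ has independent centred entries with fourth moments at most $C/M$. Latała's (2005) inequality gives
$$\mathrm E\|R\|_{\rm op}\le C\sqrt n\,\max_{p,i}(\mathrm ER_{pi}^4)^{1/4}.$$
By (A1), no entry exceeds $n^{0.45}$, with probability tending to one. Talagrand's convex concentration inequality, applied after truncation at that level, then gives $\|R\|_{\rm op}\le CM^{-1/4}\sqrt n$ with probability tending to one. We may therefore assume that the $\xi_i$ have bounded entries.

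For a fixed unit direction, Bernstein's inequality bounds the probability of a fixed deviation by $2e^{-c'n}$, where $c'$ depends on $K$, $M$ and the deviation. This applies with weights $1$, $\chi_p(Z_{pi})$, or $\mathbf 1_{i\in E}$ for a fixed set $E$. When $\kappa+\delta$ is small, we can take a union bound over a net of $9^k$ directions, over $p$, and over all $E$ with at most $\sqrt\delta\,n$ elements. Finally, $|h_i-\chi_p(Z_{pi})|\le\sqrt\delta+2K\mathbf 1_{i\in E}$ for one such $E$. ∎

By (A1), Rosenthal's inequality and a union bound, we also have $\max_p|\|Z_p\|-1|\to0$. Likewise, the empirical versions of $c_\psi$ computed from $Z_p$ are consistent uniformly in $p$.

**Proof of Proposition 3.1.** Consider the population condition on a Euclidean unit vector $w$: for some $f\in\mathcal F$,
$$|\mathrm Ee^{\mathrm i(tw+v)'\xi_1}-\chi_f(t)\,\mathrm Ee^{\mathrm iv'\xi_1}|\le2\eta\quad\text{for }v\perp w\text{ and }|t|,|v|\le1/(2\eta).$$
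As $\eta\to0$, this forces $\max_q|w_q|\to1$, uniformly in $k$ and in the densities.

Indeed, take a sequence of counterexamples. Let $q$ index the largest $|w_q|$, and put $R=\sum_{j\ne q}w_jZ_{j1}$. Along a subsequence, $f$, $g_q$, $w_q$ and the law of $R$ converge. Taking $v=0$ shows that $w'\xi_1$ has a non-Gaussian limit, so $\lim w_q\ne0$ by Lyapunov's theorem. Now take $v$ along the projection of the $q$th basis vector onto $w^\perp$. The limits of $w_qZ_{q1}+R$ and $(1-w_q^2)Z_{q1}-w_qR$ are then independent. By the Darmois–Skitovich theorem, the limit of $g_q$ is Gaussian, which contradicts (A3).

Fix $\eta$ accordingly. Symmetrization, contraction and bounded differences give
$$\sup_{|w|\le r}|\hat\chi(w'Z)-\mathrm Ee^{\mathrm iw'\xi_1}|\le Cr\sqrt\kappa+o_{\rm P}(1).$$
Also, $ZZ'/n$ is close to the identity by Lemma A.1. For small $\kappa_0$, it follows that $\mathcal C_\eta$ contains every $Z_p/\|Z_p\|$, and that each of its elements is within $\rho$ of some $\pm Z_p$. A maximal family then has exactly one element for each $p$. ∎

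### A.3 A limit calculus

The next lemma splits the limit of any of our matrices into two parts. One behaves as Gaussian under entrywise operations, and the other under matrix operations.

Let the *types* $\theta_p$ be i.i.d. with law $\nu$ on a compact metric space. Let $\omega_{pi}$ be i.i.d. uniform on $(0,1)$ and independent of the types. The *matrix operations* are:

- linear combinations whose coefficients in row $p$ are bounded functions of $\theta_p$;
- $A\mapsto f[A]$, for odd Lipschitz $f$;
- $(A_1,A_2,A_3)\mapsto n^{-1}f_1[A_1]f_2[A_2]'f_3[A_3]$, for bounded odd Lipschitz $f_j$;
- $A\mapsto AP$.

A *matrix expression* is a finite composition of these.

**Lemma A.2.** *There is a probability space carrying $\theta\sim\nu$ and an independent uniform $\omega$, with the following properties. Put $H=\{a\in L^2:\mathrm E[a\mid\theta]=0\}$ and $\langle a,b\rangle_\theta=\mathrm E[ab\mid\theta]$. Then $H=H_E\oplus H_M$, where both subspaces are stable under multiplication by bounded functions of $\theta$. Given $\theta$, the elements of $H_E$ are jointly Gaussian and independent of $\omega$. Moreover, there is a linear relation $A\rightsquigarrow a$ ("$A$ represents $a$") between sequences of random $k\times n$ matrices and elements of $H$, such that:*

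*(i) Every $a$ is represented, and the relation is closed under approximation in $|\cdot|$ and $\|\cdot\|_H$. If $A\rightsquigarrow a$ and $B\rightsquigarrow b$, then*
$$\operatorname{avg}_p|\langle A_p,B_p\rangle-\langle a,b\rangle_{\theta_p}|\to0,\qquad\operatorname{avg}_p\bar A_p^{\,2}\to0 .$$
*After deleting $o_{\rm P}(k)$ rows, $\max_{p\ne q}|\langle A_p,B_q\rangle|\to0$.*

*(ii) If $F(\theta,\omega)\in H$, it is represented by $(F(\theta_p,\omega_{pi}))$. Let $F(\theta,\cdot)$ be uniformly Lipschitz with $F(\theta,0)$ bounded, and let $A^j\rightsquigarrow a^j$. Then $(F(\theta_p,A^1_{pi},\dots,A^r_{pi}))$ represents $F(\theta,a^1,\dots,a^r)$, once the conditional mean of the latter given the type is subtracted from both.*

*(iii) Suppose $Z\rightsquigarrow z\in H_M$, $\|z\|_\theta=1$, and $x_{\min}(Z)\ge1/2$ with probability tending to one. Then the matrix operations induce continuous operations on $H$ that are compatible with $\rightsquigarrow$. Let $a^1=z,a^2,\dots,a^r\in H_M$. Inner products between matrix expressions in the $a^j$ equal their limits in the* Gaussian counterpart. *There, given the types, the vectors $(A^j_{pi})_{j\le r}$ are independent centred Gaussian with covariances $\langle a^j,a^l\rangle_{\theta_p}$, and $P$ projects onto the row space of $A^1$.*

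*Proof.* **Diagrams.** Fix a refining sequence of finite partitions generating the Borel sets of the type space, and condition on the types. Given one partition, colour each row index by the cell of its type, and give the column indices one further colour. The number of indices of a colour, divided by $n$, converges almost surely. We call the limit its *weight*.

A *diagram* $\delta$ is a finite simple graph with coloured vertices and two ordered terminals, possibly equal. Its edges join row vertices to column vertices and carry labels $j\ge1$. No inner (non-terminal) vertex is isolated. Put $\mathsf e_j(\omega)=\sqrt2\cos(j\pi\omega)$. If $\delta$ has $v$ vertices, define
$$\Gamma_\delta(x,y)=n^{1-v/2}\sum\ \prod_{\text{edges}}\mathsf e_{\text{label}}(\omega_{\text{image of the edge}}).$$
The sum runs over injective colour-preserving maps from vertices to indices that send the terminals to $x,y$. Orthonormality gives $\mathrm E\|\Gamma_\delta\|_F^2=O(n^2)$. A finite sum of terms $o(1)\Gamma_\delta$ is called *negligible*.

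We define *blocks* and *strings* recursively. Both run from a row terminal to a column terminal.

- An edge is a block.
- A *chain* consists of blocks joined end to end, with alternating orientations. A string is a row-to-column chain of at least three blocks.
- Gluing two or more diagrams along both terminals gives a block, provided each is a string, except for at most one edge.

By induction, every vertex of a block or chain lies on a simple path between the terminals. The inner vertices of a string form a connected set. No inner vertex separates the terminals of a block.

To expand a product of two diagram sums, fix which vertices receive the same index. Where two edges coincide, write $\mathsf e_j\mathsf e_l$ as $\mathbf 1_{j=l}$ plus a finite combination of the $\mathsf e_i$. Sum out each inner vertex that loses all its edges. It contributes $n$ times its weight, up to $o(n)$.

**Entrywise products.** Consider $\Gamma_\alpha\circ\Gamma_\beta$, for diagrams with distinct terminals. Suppose that $r$ pairs of inner vertices are identified and $r_0\le r$ of them become isolated. The resulting term is $O(n^{(r_0-r)/2})\Gamma_\delta$. Hence all moments of the entries are bounded, and negligible terms stay negligible.

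Let $\alpha$ be a string, and let $\beta$ be a gluing of strings $\beta_j$ and at most one edge. If $r_0=r>0$, every inner neighbour of an identified vertex is identified too. By connectedness, all of $\alpha$ is then matched with one $\beta_j$. Up to negligible terms, therefore,
$$\Gamma_\alpha\circ\Gamma_\beta=\Gamma_{\alpha\text{ glued to }\beta}+\sum_j\langle\alpha,\beta_j\rangle_\theta\,\Gamma_{\beta\setminus\beta_j}. \tag{9}$$
Here $\langle\alpha,\beta_j\rangle_\theta$ is the number of isomorphisms times the product of the weights of the inner vertices, on the cell of the row terminal, and zero elsewhere.

Equation (9) is the multiplication rule for Wick products. Attach to the strings conditionally centred Gaussian variables with these covariances, independent of $\omega$. Attach $\mathsf e_j(\omega)$, on the relevant cell, to an edge, and attach Wick products to gluings. This is consistent under refinement of the partition, since each $\Gamma_\delta$ is the sum of its refined colourings.

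Take the probability space generated by $\theta$, $\omega$ and the string variables. Polynomials in these and in the cell indicators are dense in $L^2$. The closed spans $H_E$ of the strings and $H_M$ of the blocks are thus orthogonal complements in $H$. Say that $A\rightsquigarrow a$ if $|A-\Gamma_b|\to\|a-b\|_H$ for every finite combination $b$ of blocks and strings.

For a block or string and $i\ne j$, we have $\mathrm E\,\Gamma_\alpha(p,i)\Gamma_\alpha(p,j)=O(1/n)$, because $j$ must be the image of an inner vertex in the first factor. With (9), this shows that row averages of polynomials converge in $L^2$ to their conditional expectations. The displayed limits in (i) follow by approximation, and a diagonal argument represents every $a$.

The empirical joint laws of the entries also converge with all their moments. Approximating $F$ by functions that are piecewise constant in $\theta$, and then by polynomials, proves (ii). In particular, the squared entries of a represented matrix are empirically uniformly integrable.

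**Matrix products.** Let $\alpha$ be a block or string, or its transpose. Consider $n^{-1/2}\sum_w\Gamma_\alpha(x,w)\Gamma_\beta(w,y)$. Let $U$ be the set of shared vertices, including $w$, and let $U_0$ be the set of inner vertices that become isolated. Counting powers of $n$, the resulting term is
$$O\big(n^{(1-\#(U\setminus U_0))/2}\big)\,\Gamma_\delta .$$
Every neighbour of $U_0$, in either diagram, lies in $U$. As $\alpha$ is connected and $x\notin U_0$, the set $U\setminus U_0$ is nonempty. All coefficients are therefore bounded, and negligible terms stay negligible. For finite combinations and $p\ne q$, we also get $\mathrm E\langle A_p,B_q\rangle^6=O(n^{-3})$. A union bound and approximation complete (i).

Now let $\alpha$ be a block and $\beta$ a chain. The leading terms have $U\setminus U_0=\{o\}$ for a single vertex $o$. If $U_0$ is empty, we obtain the concatenation of $\alpha$ and $\beta$.

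Otherwise, take a simple path in $\alpha$ from $x$ to $w$ through a vertex of $U_0$. It enters $U_0$ at $o$ and cannot leave. So $w\in U_0$, and every path from $x$ to $w$ contains $o$. Since $\alpha$ is a block, $o=x$. All of $\alpha$ is then matched with an initial part of $\beta$, which must be its first block $\beta_1$. This term deletes $\beta_1$. Its coefficient is $\langle\alpha,\beta_1\rangle_{\theta_x}$ if $x$ is a row, and $\kappa\int\langle\alpha,\beta_1\rangle_\theta\,d\nu$ if $x$ is a column.

Consequently, up to negligible terms, odd alternating matrix polynomials in blocks are combinations of blocks and strings. The converse holds by induction on the length. The limits of normalized traces are sums over non-crossing pairings, and depend only on the conditional inner products of the blocks.

The singular value moments of such a polynomial $A$ thus converge and grow at most geometrically. Hence $f[A]$ can be approximated by odd polynomials in $A$, in any normalized Schatten norm of finite order. By Hölder's inequality, triple products can be approximated by polynomials as well. The first three matrix operations are Lipschitz for $|\cdot|$, so they extend to all represented matrices.

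For the fourth, $P=n^{-1}f_0[Z]'f_0[Z]$ with $f_0(x)=\min(2x,1)$ for $x\ge0$. Also, $A$ is approximated in $|\cdot|$ by clipping its singular values at a large constant. Thus $AP$ is a limit of triple products.

Finally, two families of finite combinations of blocks with the same conditional Gram matrix have the same limiting moments, and hence the same inner products of matrix expressions. Approximate $(a^j)$ by finite combinations. By (ii), the Gaussian counterpart represents $G(\theta)^{1/2}N(\omega)$, where $G$ is the Gram matrix and $N$ is a standard normal vector. Approximate it by replacing $G$ with the approximating Gram matrix, and $N$ with orthonormal combinations of the $\mathsf e_j$. This proves (iii). ∎

**Conventions.** It suffices to prove our statements along subsequences. We may thus assume that the empirical law of $(g_p,\tau_p)$ converges to some $\nu$. Draw $\theta_p$ from $\nu$, and relabel the components so that the average distance between $(g_p,\tau_p)$ and $\theta_p$ tends to zero. Relabelling does not affect $P$.

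We write $g,\tau,m,J,s,e$ for the corresponding functions of $\theta$. By continuity and uniform integrability, replacing $(g_p,\tau_p)$ with $\theta_p$ in an entrywise operation on a represented matrix costs $o_{\rm P}(1)$.

Realize $Z_{pi}$ as a quantile transform of a uniform function of $\omega_{pi}$. Realize countably many Brownian motions per entry as further, independent functions of $\omega_{pi}$. Then $Z\rightsquigarrow z\in H_M$.

From now on, orthogonality in $H$ refers to $\langle\cdot,\cdot\rangle_\theta$, and the coefficients of linear combinations may depend on $\theta$. Let $\Pi_E,\Pi_M$ be the two projections. Independence in the Gaussian counterpart has two consequences. First, if $a$ is a matrix expression in $a^1=z,\dots,a^r\in H_M$, then $\Pi_Ma$ lies in their span. Second,
$$\Pi_M(xP)=\kappa x\quad\text{and}\quad\|xP\|_\theta^2=\kappa\|x\|_\theta^2\qquad\text{for }x\in H_M,\ x\perp z. \tag{10}$$

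### A.4 Proof of Proposition 3.2

For small $\rho$, each selected $\psi$ has $c_\psi(g_p)\ge3c_0$, with probability tending to one. Since $\Psi$ is finite and (2) acts row by row, we may fix $\psi$.

**Contraction.** Consider a row with $c_\psi(g_p)\ge c_0$, and put $u^0=Z_p/\|Z_p\|$. By (7), at $u^0$ we have $wP=c_\psi(g_p)Z_p+O(\varepsilon(\kappa))$. The denominator in (2) therefore exceeds $c_0/2$ within distance $2\rho$ of $u^0$.

Let $\Delta$ be the difference of two unit vectors in that neighbourhood. Then $|\langle\Delta,Z_p\rangle|\le3\rho\|\Delta\|$. The changes in $\overline{\psi(u)}$ and $\overline{\psi'(u)}$ are $\langle\psi'(Z_p),\Delta\rangle$ and $\langle\psi''(Z_p),\Delta\rangle$, up to $C\rho\|\Delta\|$. Apply (7) to these, and (8) with $\chi_p=\psi'$ to the remaining terms of $w$. The updated difference $\Delta^+$ satisfies
$$\|\Delta^+\|\le\tfrac14\|\Delta\|+C_1\|\Delta P^\perp\|,\qquad\|\Delta^+P^\perp\|\le C_1\kappa\|\Delta\|,$$
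where $C_1$ depends only on $(L,\gamma)$.

Thus (2) contracts the norm $\|\Delta\|+2C_1\|\Delta P^\perp\|$ by a factor $1/2$. It moves $u^0$ by at most $\rho$ in this norm, so it preserves the ball of radius $2\rho$ about $u^0$. For fixed $t$, the output of the procedure is therefore within $C2^{-t}$ of the $t$th iterate started from $u^0$.

**Limit of the iterates.** Restrict attention to the types with $c_\psi\ge2c_0$. We show by induction that the $t$th iterate from $u^0$ represents an element
$$u=\alpha z+\zeta,\qquad\zeta\in H_E,\qquad\|uP^\perp\|_\theta^2=\kappa\|\zeta\|_\theta^2 .$$
This is clear for $t=0$. For such a $u$, Gaussian integration by parts shows that
$$w=\psi(u)-\mathrm E[\psi(u)\mid\theta]-\mathrm E[\psi'(u)\mid\theta]\,u$$
is orthogonal to $H_E$. Write $w=\alpha'z+x$, with $x\in H_M$ and $x\perp z$. Then $wP-\kappa w=(1-\kappa)\alpha'z+(xP-\kappa x)$.

By (10), the last term lies in $H_E$ and has squared norm $\kappa(1-\kappa)\|x\|_\theta^2$. Its image under $P^\perp$ has squared norm $\kappa^2(1-\kappa)\|x\|_\theta^2$. Normalizing completes the induction.

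Since $u$ is a unit vector within $2\rho$ of $z$, we have $\sigma:=\|\zeta\|_\theta<1/2$ and $\alpha=\sqrt{1-\sigma^2}$. Let $n\to\infty$ and then $t\to\infty$. The criterion minimized in Section 3.2, evaluated at $f=g_p$, tends to zero for most rows.

The law of $\sqrt{1-\sigma^2}z+\sigma N$ is continuous in $(f,\sigma)\in\mathcal F\times[0,1/2]$, and injective in $f$ for each $\sigma$. Compactness gives the result. ∎

### A.5 The limit of the efficient estimator

Call $v\in H_M$ *standard* if $v-z\perp z$ and $\|v-z\|_\theta^2=1/s$. The Gaussian counterpart of $(z,v)$ is then $(Z^\circ,V^\circ)$, up to $o_{\rm P}(1)$.

**Lemma A.3.** *Along a subsequence, there is an odd $C$-Lipschitz function $f$ with the following properties. For standard $v$, put $b=sJ^{-1/2}vP$ and $\mathsf D(v)=J^{-1/2}f[b]$.*

*(a) If $B=BP\rightsquigarrow b$, then $\mathsf M(B)\rightsquigarrow f[b]$.*

*(b) $\|z-\mathsf D(v)\|_\theta^2=m$.*

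*(c) $z-\mathsf D(v)$ is orthogonal to every matrix expression in $v$ and in elements of $H_M$ orthogonal to $z$ and $v$.*

*Proof.* The map $\mathsf M$ commutes with rotations on both sides. It therefore acts on the singular values through a $C$-Lipschitz map $F:\mathbb R^k\to\mathbb R^k$ that commutes with signed permutations. This implies $|F_i(x)-F_j(x)|\le C|x_i-x_j|$ and $|F_i(x)|\le C|x_i|$.

By Lemma A.2(iii), the empirical law of the $x_j(B)$ converges in quadratic Wasserstein distance to a limit that does not depend on $v$. Let $x$ be a vector of quantiles of that limit, and interpolate $x_j\mapsto F_j(x)$ by an odd $C$-Lipschitz function. Extract a locally uniform limit $f$ of these functions. Then $|\mathsf M(B)-f[B]|\to0$, which is (a).

By (6), $J^{-1/2}f[B^\circ]$ approximates $\mathrm E[Z^\circ\mid P^\circ,V^\circ]$ in mean square. The errors of this conditional expectation are $\mu_p(s)=m_p$. They are uncorrelated with every function of $(P^\circ,V^\circ)$ and of independent noise. Weighting the rows by continuous functions of the type and applying Lemma A.2(iii) gives (b) and (c). ∎

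**Lemma A.4.** *There is $\zeta\in H_E$ with $\|\zeta\|_\theta=1$ such that, with*
$$u=z+\tau\zeta,\qquad y=e(u),\qquad sv=\frac ym-\frac u{\tau^2}=Jy-\varphi_{g,\tau}(y),$$
*the element $v$ is standard and $y=\mathsf D(v)$.*

*Proof.* Take any $\zeta\in H_E$ with $\|\zeta\|_\theta=1$. Since $y=\mathrm E[z\mid u,\theta]$, we have $\|y\|_\theta^2=\langle y,z\rangle_\theta=1-m$ and $\Pi_Ey=(m/\tau)\zeta$. Hence $v\in H_M$. Using $1/m=1+s+\tau^{-2}$, we find $\langle v,z\rangle_\theta=1$ and
$$y=(1-m)z+(m/\tau)\zeta+ms(v-z). \tag{11}$$
The three terms are orthogonal. Taking norms gives $\|v-z\|_\theta^2=1/s$, so $v$ is standard.

Put $y'=\mathsf D(v)$. By Lemma A.3, $\|y'\|_\theta^2=\langle y',z\rangle_\theta=1-m$ and $\langle y',v-z\rangle_\theta=m$. As $\Pi_My'$ lies in the span of $z$ and $v$, it equals $\Pi_My$. Therefore $\zeta'=(\tau/m)\Pi_Ey'$ again satisfies $\|\zeta'\|_\theta=1$, and $\zeta'=\zeta$ implies $y'=y$.

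A change $\Delta\zeta$ changes $v$ by an element $\Delta v\perp z$ with $\|\Delta v\|_H\le C\sqrt\kappa\|\Delta\zeta\|_H$. By (10), $\|\Delta y'\|_H\le C\kappa\|\Delta\zeta\|_H$. Since $\tau/m\le C/\sqrt\kappa$, the map $\zeta\mapsto\zeta'$ is $C\sqrt\kappa$-Lipschitz on a nonempty closed set. Banach's fixed point theorem applies. ∎

Fix these $\zeta,u,y,v$. Let $\mathcal K\subset H$ be the closure of the elements obtained from $y$, $v$ and the values of the Brownian motions by finitely many matrix operations and centred Lipschitz entrywise operations.

**Lemma A.5.** *The projection of $z$ onto $\mathcal K$ is $y$.*

*Proof.* Consider finite sets $\mathcal G\subset H_E$, orthogonal to $\zeta$, and $\mathcal X\subset H_M$, orthogonal to $z$ and $v$. Let $\mathcal E$ be the set of elements of $H$ that are measurable with respect to $\theta$, $u$, $\mathcal G$ and the Brownian motions. Let $\mathcal M$ be the closure of the matrix expressions in $v$ and $\mathcal X$. Both spaces contain $u,y,v$.

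Given $\theta$, the set $\mathcal G$ and the Brownian motions are independent of $(z,u)$, so $z-y\perp\mathcal E$. By Lemma A.3(c), also $z-y\perp\mathcal M$.

Call the pair $(\mathcal G,\mathcal X)$ *admissible* if $\mathcal G\cup\mathcal X\subset\mathcal E\cap\mathcal M$. The empty pair is admissible. We show that any $a\in\mathcal E\cup\mathcal M$ belongs to $\mathcal E\cap\mathcal M$ for a larger admissible pair.

Suppose $a\in\mathcal E$. By Gaussian independence, $\Pi_Ea=t\tau\zeta+\zeta_1$, with $\zeta_1$ in the span of $\mathcal G$. Then $a-tu-\zeta_1$ lies in $H_M\cap\mathcal E$. Write it as $\alpha z+\beta(v-z)+x$, with $x\perp z,v$. By (11), its inner product with $z-y$ is $m(\alpha-\beta)$, so $\alpha=\beta$. Hence $x=a-tu-\zeta_1-\alpha v\in\mathcal E$. Add $x$ to $\mathcal X$.

Suppose $a\in\mathcal M$. Then $\Pi_Ma=\alpha z+\beta v+x$, with $x$ in the span of $\mathcal X$. The element $\zeta_2=a-\alpha u-\beta v-x$ lies in $H_E\cap\mathcal M$. It is orthogonal to $z-y$, and hence to $\zeta$ by (11). Add $\zeta_2$ to $\mathcal G$.

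Entrywise operations preserve $\mathcal E$, and matrix operations preserve $\mathcal M$. Induction on the number of operations gives $z-y\perp\mathcal K$. ∎

### A.6 Proof of Proposition 3.3

By Propositions 3.2 and 2.1, the average distance between $(\hat g_p,\hat\tau_p)$ and $(g_p,\tau_p)$ tends to zero. We have $y=yP$, $\|y-z\|_\theta^2=m<\rho^2$ and $\|y\|_\theta^2=1-m$. So $\mathsf N$ changes a representative of $y$ by $o_{\rm P}(1)$. There is thus a matrix $Y^*=Y^*P\rightsquigarrow y$ in the range of $\mathsf N$. Lemmas A.3(a) and A.4 give
$$|\mathsf T(Y^*)-Y^*|\to0 .$$

Let $a$ and $b$ be the $p$th rows of an iterate and of $Y^*$. They have equal norms and lie within $6\rho$ of $Z_p$. Hence $|\langle a-b,Z_p\rangle|\le6\rho\|a-b\|$.

Write $\hat\varphi(a)-\hat\varphi(b)=h\circ(a-b)$, where $h_i$ is the average of $\varphi'_{\hat g_p,\hat\tau_p}$ between $a_i$ and $b_i$. By Lemma 2.1, for most rows and uniformly in $a,b$,
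$$n^{-1}\sum_i|h_i-\varphi_{g_p}'(Z_{pi})|+|\hat J_p-I_{g_p}|\le C(\rho+\sqrt\kappa).$$
Apply (8) with $\chi_p=\varphi_{g_p}'$, whose mean is $I_{g_p}$. For these rows,
$$\big\|\big(\hat J_p(a-b)-\hat\varphi(a)+\hat\varphi(b)\big)P\big\|\le\varepsilon'\|a-b\|,$$
where $\varepsilon'$ is arbitrarily small when $\rho$ and $\kappa_0$ are. The other rows contribute $o_{\rm P}(1)$ to $|\cdot|$.

The remaining maps in (4) are $C$-Lipschitz. Uniformly over the iterates $Y$, we obtain
$$|\mathsf T(Y)-Y^*|\le\tfrac12|Y-Y^*|+o_{\rm P}(1).$$
Hence $\hat Y\rightsquigarrow y$, and Lemma A.2(i) concludes the proof. ∎

### A.7 Proof of Proposition 2.2

**Lemma A.6.** *If $\mathcal D$ is a set of at most $2k$ unit row vectors determined by $P$, then*
$$\limsup\ \mathrm E\operatorname{avg}_p\max_{a\in\mathcal D}\langle a,Z_p\rangle^2\le1-\int m\,d\nu .$$

*Proof.* We move $Z$ by a diffusion that preserves both $P$ and the law of $Z$. The same set $\mathcal D$ must then serve many well separated copies of $Z$.

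**Step 1: the diffusion.** Let $W_t$ be one of the matrix Brownian motions, and let $\varphi$ apply $\varphi_{g_p}$ to row $p$. Starting from $Z(0)=Z$, solve
$$dZ(t)=b(Z(t))\,dt+\sqrt2\,dW_tP,\qquad b(A)=-\varphi(A)P+(n-k)(AA')^{-1}A .$$
This is the Langevin diffusion of (5). In $k\times k$ coordinates, the Laplacian of $\log|\det A|$ is $-\|A^{-1}\|_F^2$. Hence $\|A\|_F^2-\log|\det A|$ is a Lyapunov function for non-explosion when $n-k\ge2$. The process is therefore stationary and reversible, and its row space is constant.

Let $h$ be odd, equal to $(1-\kappa)/x$ for $x\ge1-\varepsilon(\kappa)$, and linear on $[0,1-\varepsilon(\kappa)]$. Let $\tilde b(A)=-\varphi^c(A)P+h[A]$, where $\varphi^c(A)$ is $\varphi(A)$ with its rows centred. The map $\tilde b$ is $C$-Lipschitz, and $|b(Z)-\tilde b(Z)|\to0$ by Lemma A.1.

This convergence also holds in $L^1$. Indeed, $\operatorname{tr}(ZZ')^{-1}$ is the sum of the inverse squared Euclidean distances of each row to the span of the others. If independent coordinates have densities bounded by $K$, their projection onto an $r$-dimensional subspace has density at most $(CK)^r$ (Rudelson and Vershynin 2015). Here $K\le\sqrt L$, so each inverse squared distance has mean $O(1/n)$. Thus $\mathrm E|b(Z)|^2=O(1)$.

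By stationarity and Gronwall's lemma, the Euler scheme for $\tilde b$ with step $\delta$ approximates $Z(t)$, for fixed $t$, with mean error $O(\sqrt\delta)+o(1)$. By Lemma A.2, this scheme represents the Euler scheme in $H$. Letting $\delta\to0$, we get $Z(t)\rightsquigarrow z_t$, where
$$z_t=z+\int_0^t\tilde b(z_r)\,dr+\sqrt2\,w_tP$$
and $W_t\rightsquigarrow w_t$.

**Step 2: $z_t$ approaches $\mathcal K$.** Let $y_t$ be the projection of $z_t$ onto $\mathcal K$, and put $D_t=z_t-y_t$. This projection commutes with $P$ and with multiplication by functions of $\theta$. So $D_t=D_tP$ and $\langle D_t,z_t\rangle_\theta=\|D_t\|_\theta^2$. Since $w_tP$ and $\varphi^c(y_t)$ belong to $\mathcal K$, for almost all $(t,\theta)$,
$$\tfrac12\tfrac d{dt}\|D_t\|_\theta^2=-\langle D_t,\varphi(z_t)-\varphi(y_t)\rangle_\theta+\langle D_t,h[z_t]\rangle_\theta . \tag{12}$$

Apply (8) to $Z(t)$, which has the law of $Z$, and to the rows of a representative of $D_t$. Wherever $\|D_t\|_\theta\le\rho$, we obtain
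$$\langle D_t,\varphi(z_t)-\varphi(y_t)\rangle_\theta\ge\big(I_g-\varepsilon(\kappa+C\rho)-C\rho\big)\|D_t\|_\theta^2\ge(1+\gamma/2)\|D_t\|_\theta^2 .$$

By Lemma A.1, $\|h[z_t]-z_t\|_\theta\le\gamma\rho/4$ for small $\kappa_0$. The right side of (12) is thus negative when $\rho/2<\|D_t\|_\theta\le\rho$. By Lemma A.5, $\|D_0\|_\theta^2=m<\rho^2/4$. Hence $\|D_t\|_\theta\le\rho$ at all times.

Now integrate (12) over $\theta$. Since $h[y_t]\in\mathcal K$,
$$\langle D_t,h[z_t]\rangle_H=\langle D_t,h[z_t]-h[y_t]\rangle_H\le\operatorname{Lip}(h)\|D_t\|_H^2\le(1+\gamma/4)\|D_t\|_H^2 .$$
It follows that $\|D_t\|_H\le e^{-\gamma t/4}$.

**Step 3: correlations.** By reversibility,
$$r(t):=\langle z,z_t\rangle_H=\lim\mathrm E\operatorname{avg}_p\langle Z_p,Z_p(t)\rangle$$
is nonnegative and nonincreasing. Run $N$ copies from $Z$ up to time $t$, with independent Brownian motions, and obtain $Z^j\rightsquigarrow z^j$.

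The copies are conditionally i.i.d. Hence, for $j\ne l$, the function $q(\theta)=\langle z^j,z^l\rangle_\theta$ is nonnegative and does not depend on $j,l$. By reversibility, $\int q\,d\nu=r(2t)$. Step 2 and Lemma A.5 give
$$r(t)=\Big\langle z,\frac1N\sum_jz^j\Big\rangle_H\le\|y\|_H\sqrt{r(2t)+1/N}+e^{-\gamma t/4}.$$
Letting $t$ and $N$ tend to infinity yields $r(\infty)\le\|y\|_H^2=1-\int m\,d\nu$.

**Step 4: counting.** By Lemma A.2(i), after deleting $o_{\rm P}(k)$ indices $p$, the following hold uniformly:

- $\|Z_p^j\|^2\le2$;
- $\langle Z_p^j,Z_p^l\rangle=q(\theta_p)+o_{\rm P}(1)$ for $j\ne l$;
- rows with different indices $p$ have inner product $o_{\rm P}(1)$.

Group the vectors $Z_p^j$ according to their best $a\in\mathcal D$. Within a group, $\sum\langle a,Z_p^j\rangle^2$ is at most the largest eigenvalue of the Gram matrix. By Gershgorin's theorem, this is at most $2+\sum(q(\theta_p)+o_{\rm P}(1))$, the sum running over the group. There are at most $2k$ groups, so
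$$\frac1N\sum_j\operatorname{avg}_p\max_{a\in\mathcal D}\langle a,Z_p^j\rangle^2\le r(2t)+\frac4N+o_{\rm P}(1).$$

Each pair $(\mathcal D,Z^j)$ has the law of $(\mathcal D,Z)$. The $j$th term is dominated by $|Z^j|^2$, which is uniformly integrable. Take expectations, and let $n$, then $t$ and $N$, tend to infinity. ∎

**Proof of Proposition 2.2.** Apply Lemma A.6 to the normalized rows of $Y$ and $\hat Y$ together. This gives
$$\mathrm E\operatorname{avg}_p\min\big(\ell_p(Y),\ell_p(\hat Y)\big)\ge\operatorname{avg}_pm_p-o(1).$$
By Proposition 3.3 and uniform integrability, the inequality remains true with $m_p$ in place of $\ell_p(\hat Y)$. That is, $\mathrm E\operatorname{avg}_p(m_p-\ell_p(Y))_+\to0$. ∎

### A.8 Proof of Proposition 3.4

(i) Let $a_p$ and $\hat a_p$ be the normalized versions of $Y_p^\sharp$ and $\hat Y_p$. For most $p$, both have inner product $\sqrt{1-m_p}+o_{\rm P}(1)$ with $Z_p$.

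For each row of $Y$, form the unit bisector of its line and the nearest line spanned by a row of $\hat Y$. These $k$ vectors are determined by $P$. For most $p$, they include $\pm(a_p+\hat a_p)/\|a_p+\hat a_p\|$, whose squared inner product with $Z_p$ is
$$\frac{4(1-m_p)}{4-\|a_p-\hat a_p\|^2}+o_{\rm P}(1).$$
Lemma A.6 forces $\operatorname{avg}_p\|a_p-\hat a_p\|^2\to0$. The norms of $Y_p^\sharp$ and $\hat Y_p$ also agree asymptotically, which proves (i).

(ii) By (i), $Y^\sharp\rightsquigarrow y$. Let $F_\theta$ be the conditional distribution function of $y$, which is continuous. The normalized ranks are then asymptotically $F_{\theta_p}(Y^\sharp_{pi})$. Approximating the scores in $L^2$ by Lipschitz functions gives
$$B\rightsquigarrow b=Q_g(F_\theta(y)),\qquad A\rightsquigarrow a=\varphi_g(b).$$

For no type is $a$ proportional to $y$. Indeed, the squared correlation of $a$ and $b$ is $1/I_g\le1/(1+\gamma)$. That of the comonotone pair $(y,b)$ is at least that of $(y,z)$, namely $1-m$.

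Nor is $b$ proportional to $y$. Otherwise $y$ would have the law of $\sqrt{1-m}\,z$. Let $\Phi$ be a primitive of some $\psi\in\Psi$ with $c_\psi(g)\ge4c_0$. Given $\theta$, Taylor expansions yield
$$\mathrm E\Phi(z)-\mathrm E\Phi(y)=\tfrac12\tau^2\,\mathrm E\psi'(z)+O(\tau^3),$$
$$\mathrm E\Phi(z)-\mathrm E\Phi(\sqrt{1-m}\,z)=\tfrac12\tau^2\,\mathrm E[z\psi(z)]+O(\tau^3).$$
These differ when $\kappa_0$ is small.

By the proof of Lemma A.5, $a=\alpha y+\beta v+x$, with $x\in H_M$ orthogonal to $z$ and $v$. The coefficients and $\|x\|_\theta$ are bounded. Put $n_a=\beta(v-z)+x$. Then $aP^\perp=n_aP^\perp$, and $\|n_a\|_\theta>0$ because $a$ is not proportional to $y$. Define $n_b$ likewise.

In the Gaussian counterpart, $a$ and $b$ correspond to matrices $\check A,\check B$ of operator norm $O(\sqrt n)$. So clipping the singular values at a large constant leaves $a$ and $b$ unchanged.

Suppose that $k^{-2}\|T\|_F^2\to0$. Since $\langle a,b\rangle_\theta=1$, the matrix $AB'/n-\mathrm{Id}$ has nuclear norm $o_{\rm P}(k)$. This remains true after clipping $A$ and $B$, and the squared Frobenius norm is then $o_{\rm P}(k)$ as well. The triple product of $a$, $b$ and $f_0[z]$ therefore equals $f_0[z]$. By Lemma A.2(iii) and Gaussian moment bounds,
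$$k^{-1}\mathrm E\|\check A\check B'/n-\mathrm{Id}\|_F^2\to0 .$$

On the other hand, condition on $Z^\circ$ and on the projections of all the Gaussian matrices onto its row space. For $p\ne q$, entry $(p,q)$ of $\check A\check B'/n$ still has variance $(n-k)n^{-2}\|n_a\|_{\theta_p}^2\|n_b\|_{\theta_q}^2$. The lower limit of the last display is thus at least $\kappa(1-\kappa)\|n_a\|_H^2\|n_b\|_H^2>0$, a contradiction. ∎
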